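# Exact Regularity Exponents of Convex Analytic Systems and Their Relations to Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal error bound, on compact sets, of every consistent finite system of convex real analytic inequalities in $\mathbb R^n$. No constraint qualification is assumed. The largest Hölder exponent in $(0,1]$ equals $1/N$, where $N$ is $1$ or an even integer. It is read off from a chain of polyhedral cones that can be formed at any solution. For convex polynomials of fixed degree with rational coefficients, $N$ is computable in polynomial time from a rational solution. For convex quadratics, $1/N$ is also the exact global exponent. We then consider finitely many intersecting closed convex sets that are locally described by convex analytic inequalities. Every sequence of cyclic projections converges either linearly or at the exact rate $k^{-1/(2\nu-2)}$, where $\nu$ is one of at most $n$ even integers given by the chain at its limit. If $N>1$, then $\nu=N$ for a nonempty open set of starting points. A parallel result is proved for the projected gradient method.

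**Key words.** convex analytic function, convex polynomial, cyclic projections, error bound, Hölder regularity, Łojasiewicz exponent, rate of convergence, tangent cone

**AMS Subject Classifications.** 90C25, 90C31, 49J52, 41A25

## 1 Introduction

Let $f_1,\dots,f_m$ be convex real analytic functions on an open convex set $\Omega\subseteq\mathbb R^n$, and suppose that the system

$$f_i(x)\le 0,\qquad i=1,\dots,m, \tag{1.1}$$

has a nonempty solution set $S$. Ng and Yang [13] showed that the existence of an error bound $\operatorname{dist}(x,S)\le\Upsilon(\max_i[f_i(x)]_+)$ is a regularity property of a pair of sets. They also characterized, by normal cones, the case in which $\Upsilon$ can be taken linear. In the remaining cases one wants to know how large the best $\Upsilon$ is, because this governs the speed of the projection algorithms for which regularity was introduced [2]. The purpose of this paper is to determine the best $\Upsilon$ for every system (1.1), on compact sets and up to constant factors, and to deduce the exact rate of each individual sequence of cyclic projections.

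Luo and Pang [12] derived from the Łojasiewicz inequality that, on compact sets, $\Upsilon(t)=\tau t^\gamma$ is admissible for some unspecified $\gamma>0$. Li [10] proved that $\gamma=1$ is possible exactly under Abadie's constraint qualification. For convex quadratics, Wang and Pang [18] obtained a global bound with $\gamma=2^{-s}$, where $s$ is their degree of singularity. For convex polynomials of degree $d$, Borwein, Li and Yao [5] gave an exponent depending on $n$ and $d$, and showed that no such exponent can exceed $d^{-n}$. The value $d^{-n}$ was recently attained in [19]. A worst-case exponent can be far from the exponent of a given system. Exact exponents are known for special classes, such as certain elliptic quadratic systems [1] and $p$-cones [11].

We show in Theorem 3.1 that the exact exponent of (1.1) is the reciprocal of an integer $N$. This integer is the index at which an explicit chain of polyhedral cones $K_1\supseteq K_2\supseteq\cdots$ becomes constant. The chain starts at the linearized cone and ends at the tangent cone of $S$, so $N=1$ is Abadie's condition. Integrality fails if either convexity or analyticity is dropped. For convex polynomials, Theorem 3.2 lists all possible values of $N$. It also computes $N$ in polynomial time, for fixed degree and given rational data and a rational solution, and it gives the exact exponent in the theorem of Wang and Pang.

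Section 4 treats closed convex sets that are described by convex analytic inequalities near their intersection. An error bound by itself gives only an upper estimate for the error of a projection method, as in [5]. The whole chain $(K_\nu)$ gives two-sided estimates for every orbit: each sequence of cyclic projections converges either linearly or at the exact rate $k^{-1/(2\nu-2)}$, where $\nu$ is an index at which the chain drops (Theorem 4.2 and Corollary 4.1). Ochiai, Sekiguchi and Waki [14] found exact rates for certain pairs consisting of a semialgebraic convex set and a subspace. For unconstrained analytic gradient flows, finite sets of rational exponents and the associated rates appear in [9, 7].

The upper estimate in Section 3 is a form of facial reduction, in the tradition of [6, 17, 18], and it uses the normal form of Schulz [16] for a single convex function. The new ingredients are the order in which the reductions are performed, a construction showing that this order loses nothing (Proposition 3.2), and an invariance argument for slowly converging orbits (Lemma 4.2).

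## 2 Definitions and Preliminary Results

The space $\mathbb R^n$ carries the Euclidean norm. For a convex set $C$, we write $\operatorname{ri}C$ for its relative interior and $T_C(z)$ for its tangent cone at $z\in C$. If $C$ is closed, $P_C$ is the metric projection onto $C$. We write $u\lesssim v$ if $u\le cv$ for a constant $c$ independent of the variables, and $u\asymp v$ if $u\lesssim v\lesssim u$. A maximum of nonnegative numbers over an empty set is $0$.

A system (1.1) will be called a *convex analytic system*. We associate with it the function

$$F(x)=\max_{1\le i\le m}[f_i(x)]_+ .$$

The next definition allows us to treat inequality systems and collections of sets together.

**Definition 2.1.** A *residual* is a convex function $\rho:\Omega\to[0,\infty)$ whose zero set $S$ is nonempty. It is *of analytic type* if each $z\in S$ has a neighborhood on which $\rho\asymp F$ for some convex analytic system. Such a system is a *local model* of $\rho$ at $z$. For a compact set $B\subset\Omega$ meeting $S$, put

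$$\Upsilon_B(t)=\sup\{\operatorname{dist}(x,S):x\in B,\ \rho(x)\le t\}.$$

Thus $\Upsilon_B$ is the least nondecreasing function giving an error bound on $B$; compare the proof of [13, Theorem 3.2]. Of course, $F$ itself is a residual of analytic type.

**Lemma 2.1** (Hoffman [8]). *Let $b_1,\dots,b_s$ be linear forms and $K=\{h:b_l(h)\le0\text{ for all }l\}$. Then $\operatorname{dist}(h,K)\lesssim\max_l[b_l(h)]_+$ on $\mathbb R^n$.*

Let $g$ be convex and analytic on a ball about $0$, with $g(0)=0$ and $\nabla g(0)=0$. Denote by $\operatorname{ord}(h)$ the order of vanishing of $t\mapsto g(th)$ at $t=0$. Since $g\ge0$, this is an even integer at least $2$, or $\infty$. The following lemma is essentially due to Schulz [16]. We include a proof that allows directions of infinite order.

**Lemma 2.2.** *There are linear forms $a_1,\dots,a_s$ $(s\ge0)$ and even integers $p_j\ge2$ such that*

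$$g(h)\asymp Q(h):=\sum_{j=1}^s|a_j(h)|^{p_j}\qquad\text{near }0.$$

*In particular, $\operatorname{ord}(h)=\min\{p_j:a_j(h)\ne0\}$, where $\min\emptyset=\infty$.*

*Proof.* The sets $V_k=\{h:\operatorname{ord}(h)>k\}$ are subspaces, because $0\le 2g(t(h+h'))\le g(2th)+g(2th')$. They decrease to a subspace $V_\infty$, on which $g$ vanishes by analyticity. Choose a basis $e_1,\dots,e_n$ such that every $V_k$ is spanned by some of its members and $V_\infty=\operatorname{span}\{e_{s+1},\dots,e_n\}$. For $j\le s$, let $a_j$ be the $j$-th coordinate form and $p_j=\operatorname{ord}(e_j)$. We may assume $s\ge1$. Put $E=\operatorname{span}\{e_1,\dots,e_s\}$.

For small $y\in E$, convexity gives $g(y)\le s^{-1}\sum_jg(s\,a_j(y)e_j)\lesssim Q(y)$. For the reverse estimate, define on $E$

$$\delta_ty=\sum_jt^{1/p_j}a_j(y)e_j,\qquad G_t(y)=t^{-1}g(\delta_ty).$$

Since $Q(\delta_ty)=tQ(y)$, the functions $G_t$ remain bounded on bounded sets as $t\downarrow0$. With $p=\max_jp_j$ and $w(\alpha)=\sum_j\alpha_j/p_j$, Taylor's formula gives

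$$G_t(y)=\sum_{|\alpha|\le p}c_\alpha t^{w(\alpha)-1}y^\alpha+O(t^{1/p}),$$

uniformly on bounded sets. Polynomials of degree at most $p$ that are uniformly bounded on a ball have bounded coefficients. Hence $c_\alpha=0$ whenever $w(\alpha)<1$, and $G_t$ converges locally uniformly to a nonnegative convex polynomial $G$ with $G(\delta_ty)=tG(y)$.

The zero set $Z$ of $G$ is convex and contains $0$. A polynomial vanishing on a convex set vanishes on its affine hull, so $Z$ is a subspace. It is invariant under the diagonal map $\delta_2$. If $Z\neq\{0\}$, it therefore contains some $y\ne0$ in $\operatorname{span}\{e_j:p_j=k\}$ for a single $k$. Then $g(t^{1/k}y)/t\to0$, so $y\in V_k$, contrary to the choice of basis. Thus $G>0$ on $\{y\in E:Q(y)=1\}$. For small $t$ the functions $G_t$ have a common positive lower bound on this compact set, which means that $g\gtrsim Q$ on $E$ near $0$.

Finally, if $h=y+v$ is small, with $y\in E$ and $v\in V_\infty$, then convexity gives $2g(y/2)\le g(h)\le\frac12g(2y)$. Both bounds are comparable to $Q(y)=Q(h)$. $\square$

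**Lemma 2.3.** *Let $c,\sigma>0$. If $0<u_k\to0$ and $u_{k+1}+cu_{k+1}^{1+\sigma}\le u_k$ for all large $k$, then $u_k=O(k^{-1/\sigma})$.*

*Proof.* For large $k$ we have $u_k^{-\sigma}\le u_{k+1}^{-\sigma}(1+cu_{k+1}^\sigma)^{-\sigma}\le u_{k+1}^{-\sigma}-c\sigma/2$. Sum these inequalities. $\square$

## 3 Exact Error Bounds for Convex Inequality Systems

### 3.1 Analytic Case

Fix a convex analytic system and a solution $z$. Let $I=\{i:f_i(z)=0\}$. For $i\in I$ write

$$f_i(z+h)=\ell_i(h)+g_i(h),\qquad \ell_i(h)=\langle\nabla f_i(z),h\rangle,$$

and let $\operatorname{ord}_i$ be the order function of $g_i$.

**Definition 3.1.** Put $K_1=\{h:\ell_i(h)\le0\text{ for all }i\in I\}$. Suppose that $K_1,\dots,K_{\nu-1}$ have been defined. For each $i\in I$ such that $\ell_i$ vanishes identically on one of these cones, let $\mu_i$ be the index of the first such cone. Put

$$K_\nu=\{h\in K_1:\ \mu_i\operatorname{ord}_i(h)>\nu\text{ for all these }i\}.$$

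If $\ell_i$ vanishes identically on no $K_\nu$, put $\mu_i=\infty$. An integer $\nu\ge2$ is a *critical order* at $z$ if $K_\nu\ne K_{\nu-1}$. Let $N$ be the largest critical order, with $N=1$ if there is none.

By Lemma 2.2 there are linear forms $a_{ij}$ and even integers $p_{ij}\ge2$ such that

$$g_i(h)\asymp\sum_j|a_{ij}(h)|^{p_{ij}}\quad\text{near }0,\qquad i\in I. \tag{3.1}$$

In these terms,

$$K_\nu=\{h\in K_1:\ a_{ij}(h)=0\text{ whenever }\mu_ip_{ij}\le\nu\}. \tag{3.2}$$

Hence the $K_\nu$ form a decreasing chain of polyhedral cones, $N$ is finite, and $K_\nu=K_N$ for $\nu\ge N$. We shall also use

$$L=\{h:\ell_i(h)=a_{ij}(h)=0\text{ for all }i\in I\text{ and all }j\},\qquad r(h)=\operatorname{dist}(h,L). \tag{3.3}$$

Note that $L\subseteq K_N$ and that $z+h\in S$ for all small $h\in L$. The constraints with $i\notin I$ hold near $z$ and play no part in local estimates.

**Lemma 3.1.** *There are at most $n$ critical orders. Each is a product of at most $\min\{m,n\}$ of the even numbers $p_{ij}$.*

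*Proof.* The cone $K_\nu$ is the intersection of $K_{\nu-1}$ with a subspace, so the dimension drops at each critical order. If $\nu$ is critical, then $\nu=\mu_ip_{ij}$ for some $i,j$, by (3.2). Here $\mu_i$ is either $1$ or a smaller critical order. Repeating this step expresses $\nu$ as a product. Different steps involve different critical orders and different indices $i$. $\square$

The next two propositions show that $K_\nu$ consists of the directions in which the residual can be made to vanish to an order greater than $\nu$.

**Proposition 3.1.** *For each $\nu\ge1$, we have $\operatorname{dist}(h,K_\nu)\lesssim F(z+h)^{1/\nu}$ for $h$ near $0$.*

*Proof.* Put $\varepsilon=F(z+h)$, which is at most $1$ near $0$. Since $g_i\ge0$, we have $\ell_i(h)\le\varepsilon$ for all $i\in I$. Lemma 2.1 settles the case $\nu=1$.

Suppose that the estimate holds for all indices less than $\nu$, and let $\mu_ip_{ij}\le\nu$. Then $\mu_i<\nu$ and $\ell_i$ vanishes on $K_{\mu_i}$. Therefore

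$$g_i(h)\le\varepsilon+|\ell_i(h)|\lesssim\varepsilon+\operatorname{dist}(h,K_{\mu_i})\lesssim\varepsilon^{1/\mu_i}.$$

By (3.1), $|a_{ij}(h)|\lesssim\varepsilon^{1/(\mu_ip_{ij})}\le\varepsilon^{1/\nu}$. Now apply Lemma 2.1 to the description (3.2). $\square$

**Proposition 3.2.** *Let $\nu\ge2$ and $0<\delta\le1$. There is a constant $M$ such that, for every sufficiently small $h\in K_{\nu-1}$, some $y\in\mathbb R^n$ satisfies*

$$\|y-h\|\le\delta\,r(h),\qquad F(z+y)\le M\,r(h)^\nu .$$

*Proof.* For $1\le\kappa\le\nu-1$ choose $v_\kappa\in\operatorname{ri}K_\kappa$ with $\|v_\kappa\|\le1$. Each $\ell_i$ is nonpositive on $K_\kappa$, and is not identically zero there if $\kappa<\mu_i$. So there is $c>0$ with

$$\ell_i(v_\kappa)\le-c\qquad\text{whenever }\kappa<\mu_i. \tag{3.4}$$

Put $\eta=\delta/\nu$, and let $\theta\in(0,1]$ be a constant to be chosen. Define $\varepsilon$ by $r(h)=\theta\varepsilon^{1/\nu}$. Then $\varepsilon\le1$ for small $h$. Set

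$$y=h+\eta\theta\sum_{\kappa=1}^{\nu-1}\varepsilon^{1/(\kappa+1)}v_\kappa .$$

Clearly $\|y-h\|\le\delta r(h)$.

Fix $i\in I$ and put $\mu=\min\{\mu_i,\nu\}$. We claim that

$$|a_{ij}(y)|\le M_1\theta\,\varepsilon^{1/(\mu p_{ij})}\qquad\text{for all }j, \tag{3.5}$$

with $M_1$ independent of $\theta$ and $h$. Write $\sigma=\mu p_{ij}$.

If $\sigma<\nu$, then $\mu=\mu_i$. By (3.2), $a_{ij}$ vanishes at $h$ and at every $v_\kappa$ with $\kappa\ge\sigma$. The remaining terms have $\varepsilon^{1/(\kappa+1)}\le\varepsilon^{1/\sigma}$, which gives (3.5).

If $\sigma\ge\nu$, we use that $a_{ij}$ vanishes on $L$. This gives $|a_{ij}(y)|\lesssim r(y)\le2\theta\varepsilon^{1/\nu}\le2\theta\varepsilon^{1/\sigma}$, and (3.5) holds again.

Since $p_{ij}\ge2$, it follows from (3.1) and (3.5) that

$$g_i(y)\le M_2\theta^2\varepsilon^{1/\mu},$$

with $M_2$ independent of $\theta$, $h$ and $i$. Choose $\theta\le c\eta/M_2$. If $\mu=1$, then $f_i(z+y)\le g_i(y)\le M_2\varepsilon$, because $y\in K_1$. If $\mu\ge2$, we keep only the term $\kappa=\mu-1$ in $\ell_i(y)$, the other terms being nonpositive. By (3.4),

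$$f_i(z+y)\le(-c\eta\theta+M_2\theta^2)\,\varepsilon^{1/\mu}\le0 .$$

Hence $F(z+y)\le M_2\varepsilon=M_2\theta^{-\nu}r(h)^\nu$. $\square$

To pass from the last cone to the solution set, let $J=\{i\in I:\mu_i=\infty\}$ and

$$W=\{h:\ell_i(h)=a_{ij}(h)=0\text{ for all }i\in I\setminus J\text{ and all }j\}.$$

**Lemma 3.2.** *We have $K_N=T_S(z)\subseteq W$, and*

$$\operatorname{dist}(z+h,S)\lesssim\operatorname{dist}(h,W)+\max_{i\in J}[f_i(z+h)]_+\qquad\text{near }0. \tag{3.6}$$

*If $z\in\operatorname{ri}S$, then $K_N=W=L=\operatorname{span}(S-z)$.*

*Proof.* The inclusion $K_N\subseteq W$ follows from (3.2), and $T_S(z)\subseteq K_N$ follows from Proposition 3.1. Choose a ball $U$ about $0$ on which (3.1) holds, the inactive constraints are satisfied, and all $f_i(z+\cdot)$ are Lipschitz. For $i\in I\setminus J$, the function $f_i(z+\cdot)$ vanishes on $W\cap U$.

Let $v\in\operatorname{ri}K_N$. Then $\ell_i(v)<0$ for $i\in J$. For small $t>0$, the point $u=tv\in W\cap U$ therefore satisfies $f_i(z+u)\le-\gamma$ for all $i\in J$ and some $\gamma>0$. In particular $z+u\in S$, so $v\in T_S(z)$. Taking closures gives $K_N=T_S(z)$.

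The estimate now follows by Robinson's argument [15]. For $h\in U$, put $w=P_Wh$ and $\eta=\max_{i\in J}[f_i(z+w)]_+$. By convexity, $z+(\gamma w+\eta u)/(\gamma+\eta)\in S$. This point is within $\eta\operatorname{diam}(U)/\gamma$ of $z+w$. Since the $f_i$ are Lipschitz, we obtain (3.6).

If $z\in\operatorname{ri}S$, then $K_N=\operatorname{span}(S-z)$ is a subspace. Every $\ell_i$ is nonpositive on it and hence vanishes on it. Thus $J=\emptyset$ and $K_N\subseteq W=L\subseteq K_N$. $\square$

We can now prove the first main result.

**Theorem 3.1.** *Let $\rho$ be a residual of analytic type on $\Omega$, with zero set $S$. The integer $N$ of Definition 3.1 is the same for all $z\in S$ and all local models. Moreover, the following assertions hold.*

*(i) For every compact set $B\subset\Omega$ there exists $\tau>0$ such that*

$$\operatorname{dist}(x,S)\le\tau\rho(x)^{1/N},\qquad\forall x\in B.$$

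*(ii) If $B\subset\Omega$ is a closed ball centered at a point $z\in S\setminus\operatorname{int}S$, then $\Upsilon_B(t)\asymp t^{1/N}$ as $t\downarrow0$.*

*(iii) $N=1$ if and only if $K_1=T_S(z)$. Otherwise $N$ is even and $\operatorname{int}S=\emptyset$.*

*Proof.* Fix $z\in S$ and a local model, with integer $N$. Proposition 3.1 and Lemma 3.2 give

$$\operatorname{dist}(x,S)\lesssim\rho(x)^{1/N}\qquad\text{near }z. \tag{3.7}$$

Suppose that $N\ge2$, and take a unit vector $v\in K_{N-1}\setminus K_N$. By (3.2), one of the forms $a=a_{ij}$ vanishes on $K_N$ but not at $v$. Since $S-z\subseteq T_S(z)=K_N$, it vanishes on $S-z$. In particular $\operatorname{int}S=\emptyset$. Apply Proposition 3.2 with $\nu=N$, $h=tv$ and $\delta$ small. For small $t>0$ we obtain $y_t$ with

$$\|y_t\|\le2t,\qquad|a(y_t)|\gtrsim t,\qquad\rho(z+y_t)\lesssim t^N .$$

Let $z'\in S$, fix $\lambda\in(0,1]$, and put $x_t=(1-\lambda)z'+\lambda(z+y_t)$. Then $a(x_t-z)=\lambda a(y_t)$. Together with the convexity of $\rho$, this gives

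$$\operatorname{dist}(x_t,S)\gtrsim t,\qquad\rho(x_t)\lesssim t^N. \tag{3.8}$$

For small $\lambda$, the points $x_t$ lie in any prescribed neighborhood of $z'$. If $N'$ is the integer of a local model at $z'$, then (3.7) at $z'$ and (3.8) yield $t\lesssim t^{N/N'}$. Hence $N'\ge N$. This is trivial when $N=1$, so by symmetry $N'=N$.

Assertion (i) follows from (3.7) by compactness, since $\rho$ has a positive lower bound on the part of $B$ outside a neighborhood of $B\cap S$. This also gives the upper estimate in (ii). For $N\ge2$, the lower estimate is (3.8) with $z'=z$. For $N=1$, take a unit normal $v$ to $S$ at $z$. Then $\operatorname{dist}(z+tv,S)=t$, while $\rho(z+tv)\lesssim t$ because $\rho$ is locally Lipschitz. The rest of (iii) follows from Lemmas 3.1 and 3.2. $\square$

**Remark 3.1.** If $\Omega=\mathbb R^n$ and $S$ is bounded, convexity gives $\rho(x)\gtrsim\operatorname{dist}(x,S)$ whenever $\operatorname{dist}(x,S)\ge1$. In this case $\Upsilon(t)=\tau(t^{1/N}+t)$ gives a global $\Upsilon$-error bound in the sense of [13].

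**Example 3.1.** Let $f_1=x_1^2+x_2^{10}$ and $f_2=x_2^4-x_1$, so that $S=\{0\}$. Here $K_1=\{h_1\ge0\}$ and $\mu_1=1$. Next $K_2=\{h_1=0\}$, so $\mu_2=2$. The chain stays constant until $K_8=\{0\}$. Thus $N=8$, and the exponent is attained on the curve $(t^4,t)$. A single reduction using $f_1$ already identifies $S$, but it gives only the exponent $1/10$. Along rays the residual vanishes to order at most $4$. So neither the shortest facial reduction nor a test along rays finds $N$.

**Remark 3.2.** Convexity cannot be omitted. For the equations $x_2^2=x_1^3$ and $x_1^2x_2=0$, the exact exponent at the origin is $2/7$. Indeed, the residual is $\gtrsim|x_1|^{7/2}$ where $\frac12|x_1|^3\le x_2^2\le2|x_1|^3$, and is $\gtrsim\max\{|x_1|^3,x_2^2\}$ elsewhere. On the curve $(t^2,t^3)$ it equals $t^7$.

The numbers $\mu_i$ also have a direct meaning, as the following corollary shows.

**Corollary 3.1.** *Let a convex analytic function $f_0$ attain its minimum subject to (1.1) at $z$, and suppose that there are no Karush–Kuhn–Tucker multipliers at $z$. For a small closed ball $B$ about $z$, put $v(t)=\min\{f_0(x):x\in B,\ F(x)\le t\}$. Then*

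$$v(0)-v(t)\asymp t^{1/\mu_0}\qquad\text{as }t\downarrow0,$$

*where $\mu_0$ is the even integer obtained by adjoining $f_0-f_0(z)\le0$ to the system.*

*Proof.* We work with the enlarged system. By Farkas' lemma, $\ell_0$ does not vanish on $K_1$. It vanishes on $K_N$, which is the tangent cone of the optimal set. Hence $\mu_0$ is a critical order. If $z+h$ attains $v(t)$, Proposition 3.1 gives

$$v(0)-v(t)\le-\ell_0(h)\lesssim\operatorname{dist}(h,K_{\mu_0})\lesssim t^{1/\mu_0}.$$

Conversely, take $u\in K_{\mu_0-1}$ with $\ell_0(u)<0$. Proposition 3.2, with $h=su$ and $\delta$ small, gives points $y_s$ with $F(z+y_s)\lesssim s^{\mu_0}$ and $f_0(z)-f_0(z+y_s)\gtrsim s$ for small $s>0$. $\square$

### 3.2 Polynomial Case

**Theorem 3.2.** *Consider consistent systems of $m$ convex polynomial inequalities of degree at most $d$ on $\mathbb R^n$.*

*(i) The values taken by $N$ are exactly the products of at most $\min\{m,n\}$ even integers from $[2,d]$, the empty product being $1$.*

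*(ii) Fix $d$. Given such a system with rational coefficients and a rational solution $z$, the integer $N$ and all critical orders at $z$ can be computed in polynomial time.*

*(iii) Let $d=2$ and $0<\gamma\le1$. There exists $\tau>0$ such that*

$$\operatorname{dist}(x,S)\le\tau\big(F(x)^\gamma+F(x)\big),\qquad\forall x\in\mathbb R^n,$$

*if and only if $\gamma\le1/N$.*

*Proof.* (i) Lemma 3.1 shows that $N$ has the stated form. Conversely, let $p_1,\dots,p_s\in[2,d]$ be even, with $s\le\min\{m,n\}$. As in [5, Example 3.1], consider

$$x_1^{p_1}\le0,\qquad x_j^{p_j}-x_{j-1}\le0\quad(2\le j\le s),$$

together with $m-s$ copies of $0\le0$. At the origin, Definition 3.1 gives $\mu_j=p_1\cdots p_{j-1}$ for $j\le s$, and $N=p_1\cdots p_s$.

(ii) We first compute the subspaces $V_{i,k}=\{h:\operatorname{ord}_i(h)>k\}$. We have $V_{i,1}=\mathbb R^n$, and $V_{i,k}=V_{i,d}$ for $k\ge d$. Let $G$ be the restriction to $V_{i,k-1}$ of the homogeneous part of $g_i$ of degree $k$. Then $G(h)=\lim_{t\downarrow0}t^{-k}g_i(th)$, so $G$ is convex, and its zero set is $V_{i,k}$.

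A finite convex function that vanishes on a line is invariant under translations along that line. Combining this fact with Euler's identity, we see that $h\in V_{i,k-1}$ belongs to $V_{i,k}$ if and only if the directional derivative $D_hG$ is the zero polynomial. This is a rational linear system in $h$. As $d$ is fixed, a bounded number of rounds of linear algebra produces equations of polynomial size for all $V_{i,k}$.

Next,

$$K_\nu=K_1\cap\bigcap_{\mu_i<\nu}V_{i,\lfloor\nu/\mu_i\rfloor}.$$

The cone can change only at the integers $k\mu_i$ with $2\le k\le d$. There are at most $md$ of these, and by Lemma 3.1 each has polynomial bit length. Visit $\nu=1$ and then these integers in increasing order, adding new candidates whenever a new $\mu_i$ is assigned. At each visit, one must decide which $\ell_i$ vanish on the cone and whether the newly imposed equations have changed it. Both tasks are linear feasibility problems whose rows come from the fixed list computed above.

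(iii) Necessity follows from Theorem 3.1. For sufficiency, take $z\in\operatorname{ri}S$. By Lemma 3.2, $z+L$ is the affine hull of $S$. The $f_i$ with $i\in I$ vanish on it, so they are invariant under translations by $L$. Put $F_I=\max_{i\in I}[f_i]_+$. Proposition 3.1 gives $\|h\|\lesssim F_I(z+h)^{1/N}$ for small $h\in L^\perp$. Convexity then gives $\|h\|\lesssim F_I(z+h)$ for all other $h\in L^\perp$. Hence

$$\operatorname{dist}(x,z+L)\lesssim F(x)^{1/N}+F(x)\qquad\text{on }\mathbb R^n. \tag{3.9}$$

The set $S$ is described by affine equations for $z+L$ and the inequalities $f_i\le0$, $i\notin I$, which are strict at $z$. This description satisfies Abadie's condition at every solution. By [10], a convex quadratic system with that property has a global Lipschitz error bound. Thus $\operatorname{dist}(x,S)\lesssim\operatorname{dist}(x,z+L)+F(x)$ on $\mathbb R^n$. Combine this with (3.9), noting that $F^{1/N}\le F^\gamma+F$. $\square$

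## 4 Regularity of Convex Sets and Exact Rates of Convergence

**Definition 4.1.** A closed convex set $C\subseteq\mathbb R^n$ is *analytically described* at $z\in C$ if, in a neighborhood of $z$, it is the solution set of a convex analytic system.

Polyhedra, sets defined by finitely many convex polynomial inequalities, and convex bodies with analytic boundary have this property at every point. The ice-cream cone has it at every point other than its vertex.

**Lemma 4.1.** *If $C$ is analytically described at $z$, then there is a convex analytic system with $F\asymp\operatorname{dist}(\cdot,C)$ near $z$ and $K_1=T_C(z)$.*

*Proof.* Apply Lemma 3.2 to any description of $C$. Form a new system from the $f_i$ with $i\in J$ and the affine equations of $z+W$, each written as two inequalities. These functions are Lipschitz near $z$ and nonpositive on $C$ there, so the new $F$ satisfies $F\lesssim\operatorname{dist}(\cdot,C)$. The reverse estimate is (3.6). The new linearized cone is $\{h\in W:\ell_i(h)\le0,\ i\in J\}$, which is the last cone $T_C(z)$ of the original chain. $\square$

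**Theorem 4.1.** *Let $C_1,\dots,C_m$ be closed convex sets in $\mathbb R^n$ with $C=\bigcap_iC_i\neq\emptyset$, each analytically described at every point of $C$. Then*

$$\rho(x)=\max_i\operatorname{dist}(x,C_i)$$

*is a residual of analytic type. If $N$ is its integer, then $1/N$ is the largest $\gamma\in(0,1]$ such that $\operatorname{dist}(\cdot,C)\lesssim\rho^\gamma$ on every bounded set. Moreover, $N=1$ if and only if $T_C(z)=\bigcap_iT_{C_i}(z)$ for one, equivalently every, $z\in C$.*

*Proof.* At each $z\in C$, combine the systems given by Lemma 4.1. The result is a local model of $\rho$ with $K_1=\bigcap_iT_{C_i}(z)$. Apply Theorem 3.1. $\square$

**Example 4.1.** The exponent need not be the reciprocal of an integer at vertices of ice-cream cones. In $\mathbb R^4$, let

$$C_1=\{x_1^2\le x_2\},\qquad C_2=\{x_2^2\le x_3x_4,\ x_3,x_4\ge0\},$$

$$C_3=\{x_3^2\le x_1x_2,\ x_1,x_2\ge0\},\qquad C_4=\{x_4\le0\}.$$

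Their intersection is $\{0\}$. For small $x$, put $\varepsilon=\rho(x)$ and $u_j=|x_j|+\varepsilon$. Then $|x_4|\le\varepsilon$, and

$$u_1^2\lesssim u_2,\qquad u_2^2\lesssim\varepsilon u_3,\qquad u_3^2\lesssim u_1u_2 .$$

These give $u_2\lesssim\varepsilon^{4/5}$, and hence $\|x\|\lesssim\varepsilon^{2/5}$. The points $(t^2,t^4,t^3,t^5)$ show that $2/5$ is the exact exponent.

We now turn to algorithms. Let $\rho$ be a residual of analytic type on $\mathbb R^n$ with zero set $S$, and let $D$ be a closed convex set with $\operatorname{dist}(\cdot,D)\le\rho$. Fix $q\in\{1,2\}$ and $\alpha,\beta>0$. We consider sequences $(x_k)$ in $D$ such that

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\alpha\rho(x_{k+1})^q+\beta\rho(y)^q,\qquad\forall y\in D,\ k\ge0. \tag{4.1}$$

For $y\in S$, this is a strong form of Fejér monotonicity. Points $y\notin S$ will provide the lower estimates.

Fix $z\in S$ and a local model, and translate so that $z=0$. With $r$ as in (3.3), write $r_k=r(x_k)$. If $x_k$ lies in a sufficiently small ball about $0$, then all later terms remain in that ball, and $P_Lx_k\in S$. Taking $y=P_Lx_k$ in (4.1) gives

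$$r_{k+1}^2\le r_k^2-\alpha\rho(x_{k+1})^q. \tag{4.2}$$

The next lemma says that a sequence which once comes close in direction to $K_{\nu-1}$ is slow from then on.

**Lemma 4.2.** *Let $\nu$ be an integer with $q\nu>2$. There is an open ball $U$ about $0$ with the following property. If a sequence satisfying (4.1) has a term $x_s\in U$ with*

$$r_s>0,\qquad\operatorname{dist}(x_s,K_{\nu-1})\le r_s/10, \tag{4.3}$$

*then $r_k\gtrsim k^{-1/(q\nu-2)}$ for all large $k$.*

*Proof.* Note that $\nu\ge2$. We shall shrink $U$ finitely many times, independently of the sequence. Call an index $s$ *good* if $x_s\in U$ and (4.3) holds.

Let $s$ be good. Apply Proposition 3.2 to $h=P_{K_{\nu-1}}x_s$ with $\delta=1/10$. Since $r(h)\le1.1\,r_s$, we get $y'$ with $\|y'-x_s\|\le0.21\,r_s$ and $\rho(y')\lesssim r_s^\nu$. Put $y=P_Dy'$. Then $\|y-y'\|\le\rho(y')$, and $\rho$ is locally Lipschitz. So, for $U$ small,

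$$\|y-x_s\|\le r_s/4,\qquad\rho(y)\le Mr_s^\nu,$$

with $M$ independent of $s$.

Put $c=3/(16\beta M^q)$ and $T=\lfloor c\,r_s^{2-q\nu}\rfloor$. For $U$ small, $T\ge1$ and $T\ge\frac c2r_s^{2-q\nu}$. For $s\le k\le s+T$, summing (4.1) gives

$$\|x_k-y\|^2\le r_s^2/16+T\beta M^qr_s^{q\nu}\le r_s^2/4 .$$

Since $r$ is $1$-Lipschitz, it follows that

$$r_k\ge r_s/4,\qquad s\le k\le s+T. \tag{4.4}$$

On the other hand, (4.2) gives $\alpha\sum_{k>s}\rho(x_k)^q\le r_s^2$. The interval $(s+T/2,\,s+T]$ contains at least $T/2$ integers. One of them, say $s'$, therefore satisfies $\rho(x_{s'})^q\le2r_s^2/(\alpha T)\lesssim r_s^{q\nu}$. By Proposition 3.1,

$$\operatorname{dist}(x_{s'},K_{\nu-1})\lesssim r_s^{\nu/(\nu-1)} .$$

For $U$ small, this distance is at most $r_s/40$, and hence at most $r_{s'}/10$ by (4.4). Thus $s'$ is good.

By repetition we obtain good indices $s_0<s_1<\cdots$ with

$$s_{j+1}-s_j\ge\tfrac c4\,r_{s_j}^{2-q\nu},\qquad r_{s_{j+1}}\ge\tfrac14r_{s_j}.$$

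If $s_j\le k\le s_{j+1}$ with $j\ge1$, then $k\ge\frac c4r_{s_{j-1}}^{2-q\nu}$. As $(r_k)$ is nonincreasing,

$$r_k\ge r_{s_{j+1}}\ge\frac{r_{s_{j-1}}}{16}\ge\frac1{16}\Big(\frac c{4k}\Big)^{1/(q\nu-2)}.\qquad\square$$

The following theorem is the second main result.

**Theorem 4.2.** *Let $\rho$, $D$, $q$, $\alpha$ and $\beta$ be as above, and let $N$ be the integer of $\rho$. Every sequence in $D$ satisfying (4.1) converges to some $z\in S$, and exactly one of the following holds:*

*(i) $\|x_k-z\|=O(\lambda^k)$ for some $\lambda\in(0,1)$;*

*(ii) $\|x_k-z\|\asymp k^{-1/(q\nu-2)}$ as $k\to\infty$, where $\nu$ is a critical order at $z$ with $q\nu>2$.*

*If $qN\le2$, then (i) always holds. If $qN>2$, there is a nonempty relatively open set $O\subseteq D$ such that (ii) holds with $\nu=N$ whenever $x_0\in O$.*

*Proof.* Taking $y\in S$ in (4.1) shows that $\|x_k-y\|$ is nonincreasing and that $\rho(x_k)\to0$. So the sequence has a cluster point $z\in S$, and then converges to it. If some $x_k$ belongs to $S$, the sequence is constant from then on and (i) holds. Assume that this does not happen, and translate so that $z=0$.

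We first use an argument from [3]. For $y\in S$ we have $\|x_k-y\|\ge\|y\|$, that is, $2\langle x_k,y\rangle\le\|x_k\|^2$. Every cluster point of $x_k/\|x_k\|$ is therefore a unit vector in the polar of $T_S(0)=K_N$. Hence $\operatorname{dist}(x_k,K_N)/\|x_k\|\to1$. Since $0\in L\subseteq K_N$, we also have $r_k/\|x_k\|\to1$.

Let $\nu$ be the least positive integer such that

$$\liminf_{k\to\infty}\frac{\operatorname{dist}(x_k,K_\nu)}{r_k}>0 .$$

By the preceding paragraph, $\nu\le N$. Proposition 3.1 gives $r_k^\nu\lesssim\rho(x_k)$ for large $k$. By (4.2), there is $c>0$ with

$$r_{k+1}^2+c\,r_{k+1}^{q\nu}\le r_k^2\qquad\text{for large }k.$$

If $q\nu\le2$, this yields (i). If $q\nu>2$, Lemma 2.3 yields $r_k\lesssim k^{-1/(q\nu-2)}$. In this case $\nu\ge2$, and minimality gives $\liminf_k\operatorname{dist}(x_k,K_{\nu-1})/r_k=0$. Consequently $K_{\nu-1}\ne K_\nu$, and (4.3) holds for arbitrarily large $s$. Lemma 4.2 supplies the matching lower estimate, so (ii) holds.

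Finally, suppose that $qN>2$. Choose a new origin in $\operatorname{ri}S$, so that $L=K_N=\operatorname{span}S$ by Lemma 3.2. With $U$ from Lemma 4.2 for $\nu=N$, put

$$O=\{x\in D\cap U:\ \operatorname{dist}(x,K_{N-1})<r(x)/10\}.$$

This set is relatively open in $D$. To see that it is nonempty, take $v\in K_{N-1}\setminus L$ and apply Proposition 3.2 to $h=tv$ with $\delta=1/20$. Projecting the resulting point onto $D$ moves it by $O(t^N)$, and so gives a point of $O$ for small $t>0$.

If $x_0\in O$ and $x_k\to z'\in S$, then Lemma 4.2 gives $\|x_k-z'\|\ge r(x_k)\gtrsim k^{-1/(qN-2)}$. By Theorem 3.1, the largest critical order at $z'$ is also $N$. Hence (ii) holds with $\nu=N$. $\square$

**Corollary 4.1.** *Let $C_1,\dots,C_m$ and $N$ be as in Theorem 4.1, and let $x_{k+1}=P_{C_m}\cdots P_{C_1}x_k$. For every $x_0\in\mathbb R^n$, the sequence converges to a point $z\in C$, either linearly or with*

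$$\|x_k-z\|\asymp k^{-1/(2\nu-2)},$$

*where $\nu$ is one of the at most $n$ critical orders at $z$. If $N=1$, the convergence is always linear. If $N>1$, then $\nu=N$ for all $x_0$ in a nonempty open set.*

*Proof.* Put $u_0=x_k$, $u_i=P_{C_i}u_{i-1}$ and $s_i=\|u_i-u_{i-1}\|$. For any $y\in\mathbb R^n$, the projection inequality gives

$$\langle u_{i-1}-u_i,\,y-u_i\rangle\le\langle u_{i-1}-u_i,\,y-P_{C_i}y\rangle\le s_i\rho(y).$$

Therefore

$$\|u_i-y\|^2\le\|u_{i-1}-y\|^2-s_i^2+2s_i\rho(y)\le\|u_{i-1}-y\|^2-\tfrac12s_i^2+2\rho(y)^2 .$$

Also $\rho(x_{k+1})\le\sum_is_i$. Summing over $i$, we obtain (4.1) with $D=\mathbb R^n$, $q=2$, $\alpha=1/(2m)$ and $\beta=2m$. Apply Theorem 4.2. $\square$

**Corollary 4.2.** *Let $\varphi$ be convex and differentiable on $\mathbb R^n$, and let its set $S$ of minimizers over a closed convex set $D$ be nonempty. Suppose that $\nabla\varphi$ is $\Lambda$-Lipschitz on $D$, that $\varphi$ is analytic near $S$, and that $D$ is analytically described at every point of $S$. Let $0<\gamma\le1/\Lambda$, $x_0\in D$ and*

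$$x_{k+1}=P_D(x_k-\gamma\nabla\varphi(x_k)).$$

*Then $(x_k)$ converges to some $z\in S$, either linearly or with $\|x_k-z\|\asymp k^{-1/(\nu-2)}$. Here $\nu\ge4$ is a critical order at $z$ of the residual*

$$\rho=\max\Big\{\varphi-\min_D\varphi,\ \operatorname{dist}(\cdot,D)\Big\}.$$

*If the integer $N$ of $\rho$ exceeds $2$, then $\nu=N$ for all $x_0$ in a nonempty relatively open subset of $D$.*

*Proof.* By Lemma 4.1, $\rho$ is of analytic type. Let $y\in D$. As in [4, Lemma 2.3], the descent lemma, the convexity of $\varphi$ and the projection inequality give

$$\begin{aligned}2\gamma\big(\varphi(x_{k+1})-\varphi(y)\big)&\le2\g\langle\nabla\varphi(x_k),x_{k+1}-y\rangle+\|x_{k+1}-x_k\|^2\\&\le\|x_k-y\|^2-\|x_{k+1}-y\|^2,\end{aligned}$$

where $\g=\gamma$. This is (4.1) with $q=1$ and $\alpha=\beta=2\gamma$. Apply Theorem 4.2, recalling that critical orders are even. $\square$
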